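# Two-Stage Quadratic Integer Programs with Few Rows: Sparse Solutions and Approximation Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-stage quadratic integer programs with few rows, arbitrarily many nonnegative integer variables and arbitrary indefinite objectives. Feasible regions are bounded. For $0<\varepsilon\le1/4$, a solution is $\varepsilon$-optimal if it misses the optimum by at most $\varepsilon$ times the range of the objective. We first prove that a quadratic integer program with $m$ rows and integer constraint coefficients of magnitude at most $\Delta$ has an $\varepsilon$-optimal solution with

$$O\left(\frac{m\log(m\Delta/\varepsilon)}{\varepsilon\log(1/\varepsilon)}\right)$$

nonzero variables. For $m\ge2$ equations, this bound is tight in all three parameters simultaneously. For packing constraints it holds with $\Delta$ replaced by 1. We then give polynomial-time approximation schemes for the two-stage problem when the number of rows is fixed and the constraint matrices are nonnegative or have bounded entries. Scenarios are listed explicitly and right-hand sides are encoded in binary. Under Gap-ETH, the exponent of the scheme for bounded entries is optimal up to a constant factor, for small $\varepsilon$ and at least five rows.

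## 1 Introduction

Özaltın, Prokopyev and Schaefer [26] study two-stage quadratic integer programs with stochastic right-hand sides. In extensive form, their model reads

$$
\begin{aligned}
(P1):\quad\max\quad&\tfrac12x^T\Lambda x+c^Tx+\mathbb E_\omega\left[\tfrac12y(\omega)^T\Gamma y(\omega)+d^Ty(\omega)\right]\\
\text{subject to}\quad&Ax\le b,\quad x\in\mathbb Z_+^{n_1},\\
&Wy(\omega)\le h(\omega)-Tx,\quad y(\omega)\in\mathbb Z_+^{n_2}\qquad\forall\omega\in\Omega.
\end{aligned}
$$

The matrix $A$ has $m_1$ rows, the matrices $T$ and $W$ have $m_2$ rows, and $m=m_1+m_2$. An explicit upper bound on a variable counts as a row. The symmetric matrices $\Lambda$ and $\Gamma$ may have any rank and inertia. We work under three assumptions.

**A1** The set $\Omega$ is finite, and the scenarios are listed with their probabilities.

**A2** The continuous relaxation of $(P1)$ has a nonempty and bounded feasible region.

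**A3** The data $A,T,W,b,h(\omega)$ are integral, and the remaining data are rational.

Let $\Delta\ge1$ bound the magnitudes of the entries of $A$, $T$ and $W$, and let $L$ be the binary length of the input.

The method of [26] tabulates the value functions of both stages and then searches over the *tenders* $\beta=Tx$. Its premise is that a model with few rows should remain tractable as columns and scenarios are added. Two obstacles stand in the way. The tables have one entry for each right-hand side, and their storage is identified in [26] as the main limitation of the method. Moreover, the running time bounds in [26] require a diagonal or low-rank objective.

Exact optimization without such structure is NP-hard with one row. Indeed, if $Q$ is the adjacency matrix of a graph and $k\ge2$, the maximum of $x^TQx$ over $\{x\in\mathbb Z_+^n:\sum_jx_j\le k\}$ equals $k(k-1)$ precisely when the graph has a $k$-clique.

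We show that both obstacles can be removed at the price of an arbitrarily small error. For an objective $f$ on a finite nonempty feasible set $F$, let $R=\max_Ff-\min_Ff$. A point $x\in F$ is *$\varepsilon$-optimal* if

$$f(x)\ge\max_Ff-\varepsilon R.$$

This is the usual measure for indefinite objectives [9]. All constraints hold exactly, and $R$ is taken over the integer feasible points. If $f\ge0$ on $F$, such a point attains at least $1-\varepsilon$ times the optimum. Throughout, $0<\varepsilon\le1/4$, $\log$ has base 2, and

$$\sigma(m,\Delta,\varepsilon)=\frac m\varepsilon\left(1+\frac{\log(m\Delta)}{\log(1/\varepsilon)}\right)=\frac{m\log(m\Delta/\varepsilon)}{\varepsilon\log(1/\varepsilon)}.\tag{1}$$

Our results are the following.

1. **Sparsity.** A quadratic integer program (QIP) with $m$ rows and a finite nonempty feasible set has an $\varepsilon$-optimal solution with $O(\sigma(m,\Delta,\varepsilon))$ nonzeros. The bound does not involve the objective, the right-hand side or the number of columns. It is tight for $m\ge2$ equations. For *packing* constraints, that is, $Gx\le\beta$ with $G\ge0$, it improves to $O(\sigma(m,1,\varepsilon))$.

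2. **Storage.** For packing constraints and fixed $m$ and $\varepsilon$, one table of polynomial size approximates the value function at every right-hand side below a given binary-encoded bound.

3. **Two-stage problems.** Under **A1**–**A3**, an $\varepsilon$-optimal solution of $(P1)$ can be found in time $(L/\varepsilon)^{O(\sigma(m,1,\varepsilon))}$ if $A,T,W\ge0$. For arbitrary signs, the time is $g(m,\Delta)(L/\varepsilon)^{O(\sigma(m,\Delta,\varepsilon))}$ for a computable function $g$.

4. **Optimality.** Under Gap-ETH, the last exponent is optimal up to a constant factor for $m\ge5$ and small $\varepsilon$. For fixed $m$ and $\varepsilon$ and unary constraint data, quasi-polynomial time suffices, and under Gap-ETH it is necessary in general.

Section 2 discusses earlier work. Section 3 proves the sparsity theorems, and Section 4 uses them to approximate value functions. Section 5 treats the search over tenders. Section 6 contains the lower bounds, and Section 7 closes with limitations and open questions.

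## 2 Literature Review

### 2.1 Quadratic Integer Programming

Linear integer programs have two classical tractable regimes: few variables [18], and few rows with small coefficients [27]. For QIPs the first regime is now well understood. Lokshtanov [24] and Ari and Hildebrand [4] give algorithms parameterized by the dimension and the coefficients. Ari and Hildebrand [3] solve bounded QIPs in polynomial time in fixed dimension, and Hildebrand [17] approximates polynomial objectives relative to their range in that setting. Del Pia [9] gives an approximation scheme when both the number of integer variables and the number of nonconvex directions are fixed. We address the second regime, in which neither number is bounded.

Eisenbrand and Shmonin [13] show that a feasible integer program in standard form has a solution with $O(m\log(2m\Delta))$ nonzeros. Aliev et al. [2] prove a bound of this order for optimal solutions of linear objectives. Exact sparsity fails for quadratic objectives, since the maximizer of $-\sum_j(x_j-1)^2$ subject to $\sum_jx_j=n$ has full support. Kuhlmann et al. [22] trade sparsity against violation of the constraints, whereas we trade it against the objective value.

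For continuous variables, sparse approximation goes back to Maurey [29]; see also Clarkson [6]. Bomze and de Klerk [5] give an approximation scheme for quadratic optimization over the simplex. These arguments average a few vertices, which destroys integrality. Theorem 3.1 below is an integer counterpart of them. For linear objectives and a fixed number of packing constraints, approximation schemes are classical [15].

Our proof borrows three devices: short kernel vectors obtained by counting [13], comparison of the two points $x\pm D$ [24], and the use of Kleitman's theorem [19] to find partial colorings [30]. The new step bounds the curvature along $D$ by constructing a long feasible segment parallel to $D$ in a different part of the feasible set.

### 2.2 Stochastic Integer Programming

Ahmed et al. [1] and Kong et al. [21] solve linear two-stage models in the space of tenders. Trapp et al. [31] reduce storage through level sets of the value function. Parameterized algorithms are known for linear objectives [8, 12] and for the minimization of separable convex objectives [23]. Our classification of tenders by their residues follows these papers.

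Del Pia [10] solves two-stage problems with indefinite objectives exactly, when the first stage and the blocks have fixed dimension and the recourse is continuous. In $(P1)$ the recourse is integer and both stages have unbounded dimension. We know of no earlier approximation scheme for this model with unrestricted objectives, even when it has a single stage.

## 3 Sparsity of Near-Optimal Solutions

Let $f$ be a real polynomial of degree at most two with Hessian $Q$. For an index set $J$, the vector $x_J$ agrees with $x$ on $J$ and vanishes elsewhere. Inequalities and absolute values of vectors are componentwise.

### 3.1 Curvature Along Feasible Segments

For a finite nonempty set $F\subseteq\mathbb Z^n$, define

$$\kappa=\max\left\{-\tfrac12D^TQD:\ y-D,\ y,\ y+D\in F\text{ for some }y\right\}.$$

The identity

$$\tfrac12\left[f(y+D)+f(y-D)\right]=f(y)+\tfrac12D^TQD\tag{2}$$

shows that $0\le\kappa\le R$.

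**Lemma 3.1** *Let $k\ge1$ be an integer, and suppose that $y+tD\in F$ for $t=0,\dots,2k$. Then*

1. $\frac12D^TQD\ge-\kappa/k^2$;
2. $|f(y+D)-f(y)|\le2R/k$.

**Proof:** For the first claim, apply the definition of $\kappa$ to the point $y+kD$ and the vector $kD$. For the second, put $p(t)=f(y+tD)$. Since $p(0)-2p(k)+p(2k)=k^2D^TQD$, we have $|D^TQD|\le2R/k^2$. Now use

$$p(k)-p(0)=k\,(p(1)-p(0))+\binom k2D^TQD.\qquad\square$$

The first bound does not depend on where the segment lies. By (2), it limits the loss from the better of the steps $\pm D$ at every point where both steps are feasible.

### 3.2 Concentrating a Feasible Solution

In Sections 3.2 and 3.3, the matrix $G\in\mathbb Z^{m\times n}$ has entries of magnitude at most $\Delta$, and

$$F=\{x\in\mathbb Z_+^n:Gx=\beta\}$$

is finite and nonempty. Inequalities reduce to this form through slack variables.

Fix an integer $\tau\ge4$ and put

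$$\theta=2^\tau,\qquad w=m\left\lceil8+\frac{4\log(m\Delta)}\tau\right\rceil.$$

Then

$$w\ge8m\qquad\text{and}\qquad(9w\theta\Delta)^m\le\theta^{w/2}.\tag{3}$$

To check the second inequality, let $v=w/m\ge8$. We have $v\tau/4\ge v\ge\log(9v)$ and $v\tau/4\ge\tau+\log(m\Delta)$. Adding these gives $v\tau/2\ge\log(9w\theta\Delta)$.

Call a coordinate *small* if it lies in $[1,2\theta)$, and *large* if it is at least $2\theta$.

**Lemma 3.2** *For every $y\in F$ and every index set $B$, there is $D\in\mathbb Z^n$ with $GD=0$ and $|D|\le y_B$ such that $|D_j|>y_j-\theta$ for all but at most $w$ indices $j\in B$.*

**Proof:** Among the integer vectors with $GD=0$ and $|D|\le y_B$, take one of largest Euclidean norm. Suppose that $|D_j|\le y_j-\theta$ on a set $J\subseteq B$ of size $w$. The $(\theta+1)^w$ vectors in $\{0,\dots,\theta\}^J$ have at most $(2w\theta\Delta+1)^m\le\theta^{w/2}$ images under $G$. Hence some nonzero integer vector $u$ supported on $J$ has $Gu=0$ and $\|u\|_\infty\le\theta$. Both $D+u$ and $D-u$ are admissible, and one of them is longer than $D$, a contradiction. $\square$

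**Lemma 3.3** *Let $y\in F$ be large on $B$, and let $K\ge1$ be a power of two. There are $y'\in F$ and $B'\subseteq B$ with*

$$|B'|\ge\frac{|B|}{2K}-w\qquad\text{and}\qquad y'\ge Ky_{B'}.$$

**Proof:** Take $D$ from Lemma 3.2. After changing its sign if necessary, the set $B^+=\{j\in B:D_j>y_j-\theta\}$ satisfies $|B^+|+w\ge(|B|+w)/2$. The point $y^+=y+D$ lies in $F$, and $y_j^+-\theta\ge2(y_j-\theta)$ on $B^+$.

Perform this step $\log(2K)$ times, each time on the new point and the new set. The final set has size at least $|B|/(2K)-w$. On it, $y'_j\ge2K(y_j-\theta)\ge Ky_j$. $\square$

Small coordinates cannot absorb an error of $\theta$, so they must be doubled exactly. The next lemma does so while steering the doubled set away from a prescribed family. It uses Kleitman's theorem [19]: if $\ell>2r$, a family of subsets of an $\ell$-set whose pairwise symmetric differences have size at most $2r$ has at most $\sum_{i\le r}\binom\ell i$ members.

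**Lemma 3.4** *Let $x\in F$ be small on $B$, where $|B|\ge24\theta^4w$. Let $\mathcal C$ be a family of at most $4^w\theta^{w/2}$ subsets of $B$, each of size $w$. There are $y\in F$ and $B'\subseteq B$ such that $|B'|\ge|B|/(4\theta)$, $y_j=2\theta x_j$ on $B'$, and $B'$ contains no member of $\mathcal C$.*

**Proof:** For $t=0,\dots,\tau+1$ we construct $y^t\in F$ and $B_t\subseteq B$ such that

- $y_j^t=2^tx_j$ on $B_t$;
- $|B_t|\ge2^{-t}(1-1/\theta)^t|B|$;
- $B_t$ contains at most $2^{(1-w)t}|\mathcal C|$ members of $\mathcal C$.

Since $(1-1/\theta)^{\tau+1}\ge1/2$, the second property implies $|B_t|\ge|B|/(4\theta)\ge6\theta^3w$. Start with $y^0=x$ and $B_0=B$.

Given $y^t$ and $B_t$, write $\ell=|B_t|=uw$, so that $u\ge6\theta^3$. Classify the subsets $Y\subseteq B_t$ by the pair $(|Y|,Gx_Y)$. By (3), the number $N$ of classes satisfies

$$2N\le2(\ell+1)(4\ell\theta\Delta+1)^m\le(9\ell\theta\Delta)^{2m}\le\theta^wu^{2m}\le u^w.$$

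Put $r=\lfloor(1-1/\theta)\ell/2\rfloor$. Call $Y$ *good* if its class contains a set $Y'$ with $|Y\setminus Y'|>r$, and *bad* otherwise. Two bad sets in one class have a symmetric difference of size at most $2r$. By Kleitman's theorem and Hoeffding's inequality, a class has at most

$$\sum_{i\le r}\binom\ell i\le2^\ell e^{-\ell/(2\theta^2)}$$

bad sets. A uniformly random $Y$ is therefore bad with probability at most

$$\tfrac12\left(ue^{-u/(2\theta^2)}\right)^w<\tfrac12,$$

where we used $u\ge6\theta^3$ and $\theta\ge16$.

A member of $\mathcal C$ contained in $B_t$ is contained in $Y$ with probability $2^{-w}$. By Markov's inequality, with probability at least $1/2$ the set $Y$ contains at most a fraction $2^{1-w}$ of these members. Choose a good $Y$ with this property, and a set $Y'$ witnessing that it is good. Put

$$y^{t+1}=y^t+2^t(x_Y-x_{Y'}),\qquad B_{t+1}=Y\setminus Y'.$$

The new point is nonnegative because $y^t=2^tx$ on $B_t$. It lies in $F$ because $Gx_Y=Gx_{Y'}$. The three properties now hold for $t+1$.

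Take $y=y^{\tau+1}$ and $B'=B_{\tau+1}$. The number of members of $\mathcal C$ in $B'$ is at most

$$4^w\theta^{w/2}2^{(1-w)(\tau+1)}=2^{w-w\tau/2+\tau+1}<1,$$

since $w\ge8$ and $\tau\ge4$. $\square$

### 3.3 The Sparsity Theorem

Let $\Phi(x)$ be twice the number of small coordinates of $x$ plus three times the number of large coordinates. We show that a point with large support admits a step of small curvature that lowers $\Phi$ on average.

**Proposition 3.1** *Let $k\ge\theta^4$ be a power of two, and let $x\in F$ have at least $48kw$ nonzeros. There is $D$ such that $x\pm D\in F$,*

$$\tfrac12D^TQD\ge-\kappa/k^2,\qquad\text{and}\qquad\Phi(x+D)+\Phi(x-D)\le2\Phi(x)-w.$$

**Proof:** There is a set $B$ of at least $24kw$ indices on which the coordinates of $x$ are all large or all small.

*Case 1: $x$ is large on $B$.* Lemma 3.3 with $K=k$ gives $y'\in F$ and $B'\subseteq B$ with $|B'|\ge2w$ and $y'\ge kx_{B'}$. Obtain $D$ by applying Lemma 3.2 to the original point $x$ and the set $B'$. Then $x\pm D\in F$. Moreover, $y'+tD\in F$ for all integers $|t|\le k$, so Lemma 3.1 gives the curvature bound.

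No coordinate increases its contribution to $\Phi$, because $D$ is supported on large coordinates. For at least $w$ indices, one of $x_j\pm D_j$ is less than $\theta$. This proves the bound on $\Phi$.

*Case 2: $x$ is small on $B$.* Classify the subsets $J\subseteq B$ of size $2w$ by the vector $Gx_J$. There are at most $(8w\theta\Delta+1)^m\le\theta^{w/2}$ classes. Select one representative from each class, and let $\mathcal C$ consist of all $w$-element subsets of the representatives. Then $|\mathcal C|\le4^w\theta^{w/2}$.

Lemma 3.4 gives $y\in F$ and a set $B'$ of size at least $6kw/\theta$ that contains no member of $\mathcal C$, with $y=2\theta x$ on $B'$. In particular, $y$ is large on $B'$. Lemma 3.3 with $K=k/\theta$ now gives $y'\in F$ and $J\subseteq B'$ with

$$|J|=2w\qquad\text{and}\qquad y'\ge2kx_J.$$

Let $J'$ be the representative of the class of $J$. Since $J$ contains no member of $\mathcal C$, we have $|J\cap J'|<w$. Put $D=x_{J'}-x_J$. Then $GD=0$ and $x\pm D\in F$. Also $y'+tD\in F$ for $t=0,\dots,2k$, which gives the curvature bound.

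On the symmetric difference of $J$ and $J'$, the values $x_j\pm D_j$ are $0$ and $2x_j$. Each such index contributes at most 3 to $\Phi(x+D)+\Phi(x-D)$ and exactly 4 to $2\Phi(x)$. There are more than $2w$ such indices, and all other coordinates are unchanged. $\square$

**Theorem 3.1** *There is an absolute constant $C_0$ such that, for every quadratic $f$, some $x\in F$ has at most $C_0\,\sigma(m,\Delta,\varepsilon)$ nonzeros and satisfies*

$$f(x)\ge\max_Ff-\varepsilon\kappa.$$

*In particular, $x$ is $\varepsilon$-optimal.*

**Proof:** Let $\tau$ be the least integer with $2^{4\tau}\ge2^{13}/\varepsilon$. Then $\tau\ge4$, $\tau\ge\frac14\log(1/\varepsilon)$ and $\theta^4<2^{17}/\varepsilon$. Hence

$$s_0:=48\theta^4w=O(\sigma(m,\Delta,\varepsilon)).$$

Define

$$\Psi(x)=f(x)+\frac{\varepsilon\kappa s_0}{\Phi(x)+s_0}.$$

Among the maximizers of $\Psi$ on $F$, choose $x$ with the least value of $\Phi$. The added term lies in $[0,\varepsilon\kappa]$, so $f(x)\ge\max_Ff-\varepsilon\kappa$.

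Suppose that $x$ has $s\ge s_0$ nonzeros. Let $k$ be the largest power of two with $48kw\le s$. Then $k\ge\theta^4$ and $\Phi(x)+s_0\le4s\le384kw$. Take $D$ from Proposition 3.1. By (2) and the tangent inequality for the convex function $t\mapsto1/(t+s_0)$,

$$
\begin{aligned}
\frac{\Psi(x+D)+\Psi(x-D)}2-\Psi(x)
&\ge-\frac\kappa{k^2}+\frac{\varepsilon\kappa s_0\,w/2}{(384kw)^2}\\
&=\frac\kappa{k^2}\left(\frac{\varepsilon\theta^4}{6144}-1\right)\ge0.
\end{aligned}
$$

Thus both $x+D$ and $x-D$ maximize $\Psi$. One of them has a smaller value of $\Phi$ than $x$, a contradiction. $\square$

**Remark 3.1** If $f$ is convex, then $\kappa=0$. Taking $\varepsilon=1/4$ gives an optimal solution with $O(m\log(2m\Delta))$ nonzeros, which is the order of the bounds in [2, 13].

**Remark 3.2** Given $x^0\in F$ and a real matrix $P$, take $f(x)=-\|P(x-x^0)\|_2^2$. We obtain $x\in F$ with $O(\sigma(m,\Delta,\varepsilon))$ nonzeros and $\|Px-Px^0\|_2\le\frac12\sqrt\varepsilon\,\operatorname{diam}(PF)$. This is an approximate Carathéodory theorem that preserves integrality and all $m$ equations.

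### 3.4 Packing Constraints

For nonnegative matrices the dependence on $\Delta$ can be removed. We delete a few inexpensive variables and use the capacity they release to round the matrix. Write $S(\beta)=\{x\in\mathbb Z_+^n:Gx\le\beta\}$.

**Theorem 3.2** *There is an absolute constant $C_1$ with the following property. If $G\in\mathbb R_+^{m\times n}$ and $S(\beta)$ is finite and nonempty, then every quadratic $f$ has an $\varepsilon$-optimal point in $S(\beta)$ with at most $C_1\,\sigma(m,1,\varepsilon)$ nonzeros.*

**Proof:** Let $C\ge16$ be so large that $C_0(3+\log u)/u\le1/4$ for all $u\ge C$. We first establish a reduction step.

*Claim.* Let $0<\delta\le1/4$, and let $x\in S(\beta)$ have $s\ge C\sigma(m,1,\delta)$ nonzeros. Then some $x'\in S(\beta)$ has at most $3s/4$ nonzeros and satisfies $f(x')\ge f(x)-2\delta R$.

Put $r=\lfloor s/(2m)\rfloor\ge4/\delta$. Choose disjoint subsets $Z_1,\dots,Z_r$ of the support in turn. To form $Z_t$, select for each row $i$ one index maximizing $g_{ij}x_j$ among the support indices outside $Z_1\cup\dots\cup Z_{t-1}$. The remaining part $J$ of the support has size at least $s/2$.

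Let $\pi(p)$ be the expected value of $f$ when each $Z_t$ is set to zero independently with probability $p$. This is a polynomial of degree at most two whose values on $[0,1]$ differ by at most $R$. Therefore

$$\sum_{t=1}^r\left[f(x-x_{Z_t})-f(x)\right]=\pi'(0)=-3\pi(0)+4\pi(\tfrac12)-\pi(1)\ge-4R.$$

Hence some $Z=Z_t$ has $f(x-x_Z)\ge f(x)-\delta R$.

Put $\mu=Gx_Z$. By construction, $g_{ij}x_j\le\mu_i$ for all $j\in J$. For $j\in J$ define

$$\tilde g_{ij}=\lceil s\,g_{ij}x_j/\mu_i\rceil\in\{0,\dots,s\},$$

with $\tilde g_{ij}=0$ when $\mu_i=0$. Let $\tilde F=\{\lambda\in\mathbb Z_+^J:\tilde G\lambda=\tilde G\mathbf1\}$. For $\lambda\in\tilde F$, obtain $x(\lambda)$ from $x-x_Z$ by multiplying each coordinate $j\in J$ by $\lambda_j$. For every row $i$,

$$\sum_{j\in J}g_{ij}x_j\lambda_j\le\frac{\mu_i}s\sum_{j\in J}\tilde g_{ij}\lambda_j=\frac{\mu_i}s\sum_{j\in J}\tilde g_{ij}\le\sum_{j\in J}g_{ij}x_j+\mu_i.$$

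Thus $Gx(\lambda)\le Gx$. It follows that $\tilde F$ is finite, and that the quadratic $\lambda\mapsto f(x(\lambda))$ has range at most $R$ on it.

Write $s=u\,\sigma(m,1,\delta)$, where $u\ge C$. Since $\sigma(m,1,\delta)\le m^2/\delta$, we have $\log(ms/\delta)\le(3+\log u)\log(m/\delta)$. Consequently

$$C_0\,\sigma(m,s,\delta)\le C_0(3+\log u)s/u\le s/4.$$

Theorem 3.1 gives $\lambda\in\tilde F$ with at most $s/4$ nonzeros and $f(x(\lambda))\ge f(x(\mathbf1))-\delta R$. The point $x'=x(\lambda)$ has at most $s-|J|+s/4\le3s/4$ nonzeros, which proves the claim.

Now put $s_1=8C\sigma(m,1,\varepsilon)$ and start from an optimal point. While the support size $s$ exceeds $s_1$, apply the claim with $\delta=\varepsilon s_1/(8s)$. This is allowed because (1) gives

$$C\sigma(m,1,\delta)\le C(\varepsilon/\delta)\,\sigma(m,1,\varepsilon)=s.$$

The step loses at most $\varepsilon Rs_1/(4s)$. Summing from the last step backwards, the total loss is at most $\frac14\varepsilon R\sum_{i\ge0}(3/4)^i=\varepsilon R$. $\square$

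## 4 Approximating the Value Function

Once the support is fixed, the problem has small dimension. We handle it with geometric cells, a technique that goes back to Cook et al. [7]; see also [3, 17].

For an integer $K\ge1$, define $a_0=0$ and $a_{i+1}=a_i+\lfloor a_i/K\rfloor+1$. The sets $\{a_i,\dots,a_{i+1}-1\}$ and their negatives partition $\mathbb Z$. We call them *$K$-intervals*. If $u$ and $u'$ lie in the same $K$-interval, then

$$K|u-u'|\le|u|.\tag{4}$$

For $U\ge1$, only $O(K\log(2U))$ of these intervals meet $[-U,U]$. In Sections 4 and 5 we take $K=2\lceil4/\varepsilon\rceil$. Lemma 3.1 then says that

$$x+tD\text{ feasible for }t=0,\dots,K\quad\Longrightarrow\quad f(x+D)\ge f(x)-\varepsilon R/2.\tag{5}$$

### 4.1 A Single Right-Hand Side

Let $G$ be as in Section 3.2, let $\beta$ be integral, and suppose that $\{x\ge0:Gx=\beta\}$ is bounded. By Cramer's rule, its coordinates are at most $U=m!\Delta^m\max\{1,\|\beta\|_\infty\}$.

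**Algorithm 1.** *The Sparse-Cell Algorithm.*

**Step 0:** Set $s=C_0\sigma(m,\Delta,\varepsilon/2)$ and $\mathcal L=\emptyset$.

**Step 1:** Consider every index set $J$ with $|J|\le s$, and every assignment of $K$-intervals meeting $[1,U]$ to the indices in $J$. Search for $x\in F$ that vanishes outside $J$ and has its other coordinates in the assigned intervals. If one exists, add one such point to $\mathcal L$.

**Step 2:** Return $\mathcal L$.

**Theorem 4.1** *Algorithm 1 runs in time $(L/\varepsilon)^{O(\sigma(m,\Delta,\varepsilon))}$. If $F\ne\emptyset$, its output contains an $\varepsilon$-optimal point for every quadratic objective.*

**Proof:** There are $(nK\log(2U))^{O(s)}$ searches. Each is a linear integer feasibility problem in $\ell\le\min\{n,s\}$ variables. Kannan's algorithm [18] solves it in time $\ell^{O(\ell)}\le n^{O(s)}$ times a polynomial in its length.

By Theorem 3.1, some $(\varepsilon/2)$-optimal point $x$ satisfies the conditions of one of the searches. Let $x'$ be the point found by that search. By (4), $K|x'-x|\le x$, so $x+t(x'-x)\in F$ for $t=0,\dots,K$. Now apply (5). $\square$

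### 4.2 All Right-Hand Sides of a Packing Problem

Let $\mathcal X(n,U,\varepsilon)$ be the set of vectors in $\mathbb Z_+^n$ with at most $C_1\sigma(m,1,\varepsilon/2)$ nonzeros, each equal to some $a_i\le U$. This set can be listed in time

$$\left(n\log(2U)/\varepsilon\right)^{O(\sigma(m,1,\varepsilon))}.\tag{6}$$

**Theorem 4.2** *For every $G\in\mathbb R_+^{m\times n}$, every $\beta\ge0$ with $S(\beta)\subseteq[0,U]^n$, and every quadratic $f$, the set $\mathcal X(n,U,\varepsilon)$ contains an $\varepsilon$-optimal point of $S(\beta)$.*

**Proof:** Take an $(\varepsilon/2)$-optimal point $x$ from Theorem 3.2. Round each coordinate down to the first element of its $K$-interval, obtaining $x'\in\mathcal X(n,U,\varepsilon)$. By (4), $0\le x+t(x'-x)\le x$ for $t=0,\dots,K$. These points lie in $S(\beta)$, so (5) applies. $\square$

Thus it suffices to store the pairs $(Gx,f(x))$ for $x\in\mathcal X(n,U,\varepsilon)$. At a right-hand side $\beta$, the best stored value with $Gx\le\beta$ differs from the value function by at most $\varepsilon$ times the range of $f$ on $S(\beta)$. If $G$ is integral and has no zero column, the table serves all $\beta\in[0,U]^m$. For fixed $m$ and $\varepsilon$, its size is polynomial in $n$ and $\log U$.

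## 5 Finding a Near-Optimal Tender

We return to $(P1)$ under **A1**–**A3**, and let $R$ be the range of its objective. Let $\bar h$ be the maximum of 1 and the magnitudes of the entries of $b$ and the $h(\omega)$.

The constraints of the first stage and a single scenario already define a polytope, since a recession direction could be copied to all scenarios. Its vertices have at most $m$ nonzeros, each at most $U=m!\Delta^m\bar h$. Hence every feasible solution has coordinates at most $U$, and its tender lies in

$$\mathbf B=\mathbb Z^{m_2}\cap[-m\Delta U,m\Delta U]^{m_2}.$$

### 5.1 Nonnegative Matrices

**Algorithm 2.** *The Packing Algorithm.*

**Step 0:** Form $\mathcal X_i=\mathcal X(n_i,U,\varepsilon/2)$ for $i=1,2$.

**Step 1:** Consider each $x\in\mathcal X_1$ with $Ax\le b$ and $Tx\le h(\omega)$ for all $\omega$. In every scenario, choose the best $y\in\mathcal X_2$ with $Wy\le h(\omega)-Tx$.

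**Step 2:** Return the best resulting solution. If there is none, report infeasibility.

**Theorem 5.1** *If $A,T,W\ge0$, Algorithm 2 finds an $\varepsilon$-optimal solution of $(P1)$, or correctly reports infeasibility, in time $(L/\varepsilon)^{O(\sigma(m,1,\varepsilon))}$.*

**Proof:** The running time follows from (6), and every solution formed in Step 1 is feasible. Suppose that $(P1)$ is feasible, and let $(x^*,y^*)$ be optimal. Every point of

$$S_1=\{x\in\mathbb Z_+^{n_1}:Ax\le Ax^*,\ Tx\le Tx^*\}$$

is feasible together with $y^*$. The objective therefore has range at most $R$ on $S_1\times\{y^*\}$. By Theorem 4.2, replacing $x^*$ by a suitable $x\in\mathcal X_1\cap S_1$ loses at most $\varepsilon R/2$.

For this $x$, the feasible recourse decisions form a product over the scenarios. The probability-weighted ranges of the scenario objectives thus add up to at most $R$. By Theorem 4.2, restricting each scenario to $\mathcal X_2$ loses at most another $\varepsilon R/2$ in total. $\square$

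**Corollary 5.1** *If $\Lambda,\Gamma,c,d$ are also entrywise nonnegative, the solution has value at least $1-\varepsilon$ times the optimum.*

The test instances in [26] have this sign pattern.

### 5.2 Matrices of Arbitrary Sign

With mixed signs, rounding a first-stage solution can make the recourse infeasible. We instead group the tenders so that all stages can move together. Put

$$\Theta=m!\Delta^m,\qquad M=\Theta!,\qquad\mathcal N=\{a\in\mathbb Z^m:\|a\|_\infty\le\Theta\}.$$

**Lemma 5.1** *Let $G$ be an integer matrix with $m$ rows, at most $n$ columns and entries of magnitude at most $\Delta$. Let $\gamma,\gamma'\in\mathbb Z^m$ satisfy $\gamma\equiv\gamma'\pmod M$ and*

$$Kn\Theta\,|a^T(\gamma'-\gamma)|\le|a^T\gamma|\qquad\forall a\in\mathcal N.$$

*For every integer vector $u\ge0$ with $Gu=\gamma$, there is an integer vector $D$ with $GD=\gamma'-\gamma$ and $K|D|\le u$.*

**Proof:** Append the $m$ unit vectors to the columns $g_j$ of $G$, and give them the value $u_j=0$. Scan the columns in nonincreasing order of $u_j$, keeping each column that is independent of those already kept. This yields a nonsingular matrix $V$ with $|\det V|\le\Theta$.

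For a kept column $i$, let $a_i^T$ be the corresponding row of the adjugate of $V$. Then $a_i\in\mathcal N$. Each $a_i^Tg_j$ is a determinant of $m$ columns, so $|a_i^Tg_j|\le\Theta$. If $u_j>u_i$, then $g_j$ lies in the span of the columns kept before $i$, and $a_i^Tg_j=0$. Therefore

$$|a_i^T\gamma|\le n\Theta u_i.$$

Set $D_i=a_i^T(\gamma'-\gamma)/\det V$ on the kept columns and $D_j=0$ elsewhere. These numbers are integers because $\det V$ divides $M$, and they express $\gamma'-\gamma$ in the basis $V$. The hypothesis gives $K|D_i|\le u_i$. In particular, $D$ vanishes on the appended columns. $\square$

After slack variables are added, the solutions of $(P1)$ with tender $\beta$ form a product of blocks $\{u_i\ge0\text{ integral}:G_iu_i=\gamma_i(\beta)\}$, indexed by $i\in\{0\}\cup\Omega$. Here

$$G_0=\begin{pmatrix}A&I\\T&0\end{pmatrix},\quad\gamma_0(\beta)=\begin{pmatrix}b\\\beta\end{pmatrix},\qquad G_\omega=\begin{pmatrix}0&0\\W&I\end{pmatrix},\quad\gamma_\omega(\beta)=\begin{pmatrix}0\\h(\omega)-\beta\end{pmatrix}.$$

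Each block has $m$ rows and at most $n=n_1+n_2+m$ columns. Its relaxation is bounded by **A2**.

Call $\beta,\beta'\in\mathbf B$ *equivalent* if $\beta\equiv\beta'\pmod M$ and, for every block $i$ and every $a\in\mathcal N$, the numbers $a^T\gamma_i(\beta)$ and $a^T\gamma_i(\beta')$ lie in the same $(Kn\Theta)$-interval.

**Algorithm 3.** *The Representative-Tender Algorithm.*

**Step 0:** Compute one representative of every equivalence class.

**Step 1:** For each representative, run Algorithm 1 with accuracy $\varepsilon/2$ on every block. If all blocks are feasible, combine the best points of their lists.

**Step 2:** Return the best resulting solution. If there is none, report infeasibility.

**Theorem 5.2** *Algorithm 3 finds an $\varepsilon$-optimal solution of $(P1)$, or correctly reports infeasibility, in time $g(m,\Delta)(L/\varepsilon)^{O(\sigma(m,\Delta,\varepsilon))}$, where $g$ is a computable function.*

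**Proof:** Every solution formed in Step 1 is feasible. Suppose that $(P1)$ is feasible. Let $(u_i^*)_i$ be an optimal solution with tender $\beta^*$, and let $\beta$ represent the class of $\beta^*$. By (4) and Lemma 5.1, there are integer vectors $D_i$ with

$$G_iD_i=\gamma_i(\beta)-\gamma_i(\beta^*),\qquad K|D_i|\le u_i^*.$$

The maps $\gamma_i$ are affine. Hence, for $t=0,\dots,K$, the vector $(u_i^*+tD_i)_i$ is a feasible solution with tender $\beta^*+t(\beta-\beta^*)$. Applying (5) to the extensive form shows that some solution with tender $\beta$ loses at most $\varepsilon R/2$.

At this tender the blocks are independent, so their probability-weighted ranges add up to at most $R$. By Theorem 4.1, Step 1 loses at most another $\varepsilon R/2$.

It remains to implement Step 0. For each nonconstant function $\beta\mapsto a^T\gamma_i(\beta)$, separate consecutive intervals in its range on $\mathbf B$ by hyperplanes at half-integer levels. These hyperplanes contain no integer points. Their number $P$ is at most $L^{O(1)}/\varepsilon$ times a function of $m$ and $\Delta$. They divide $\mathbb R^{m_2}$ into at most $(P+1)^{m_2}$ full-dimensional cells, which can be listed by inserting the hyperplanes one at a time and solving linear programs.

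For each cell and each of the $M^{m_2}$ residue classes, an integer feasibility problem in $m_2$ variables finds a point of $\mathbf B$ in both, if one exists [18]. Thus Step 0 takes time $g(m,\Delta)(L/\varepsilon)^{O(m)}$. Since $\sigma\ge m$, Theorem 4.1 gives the total bound. $\square$

Running Step 1 on all of $\mathbf B$ replaces the factor $g(m,\Delta)$ by $|\mathbf B|=(2m\Delta\bar h)^{O(m^2)}$. This gives the following.

**Corollary 5.2** *Fix $m$ and $\varepsilon$, and let $\bar L$ be the input length when $A,T,W,b,h(\omega)$ are written in unary. An $\varepsilon$-optimal solution of a feasible instance of $(P1)$ can be found in time $\bar L^{O(\log\bar L)}$.*

## 6 Lower Bounds

Both lower bounds compress many cardinality constraints into few rows. The matrices that do so are detecting matrices of the kind studied in [16] and applied to integer programming in [20]. We prove the version that we need.

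**Lemma 6.1** *For integers $m\ge2$, $\Delta\ge1$ and $k\ge2$, there are*

$$r=\Omega\left(m\left(1+\frac{\log(m\Delta)}{\log k}\right)\right)$$

*and $H\in\{0,\dots,\Delta\}^{m\times r}$ such that $v=k\mathbf1$ is the only solution of $Hv=kH\mathbf1$ in $\mathbb Z_+^r$.*

**Proof:** Put $r=\lfloor m\log(m\Delta)/(300\log k)\rfloor$. If this number is less than $m$, take instead $r=m$ and the identity matrix.

Otherwise, let the first row of $H$ consist of ones. Choose the other entries independently and uniformly from $\{0,\dots,\Delta'\}$, where $\Delta'$ is the largest odd integer not exceeding $\Delta$. A second solution $v$ would give a nonzero kernel vector $u=v-k\mathbf1$ with $\|u\|_1\le2kr$.

Fix an integer vector $u$ with $t\ge1$ nonzeros. A random row is orthogonal to $u$ with probability at most $1/(\Delta'+1)$. The probability is also at most $2^{-t}\binom t{\lfloor t/2\rfloor}\le t^{-1/2}$, by the Littlewood–Offord inequality of Erdős [14] applied to the last binary digits of the entries. Take the geometric mean of the two bounds and use $(\Delta'+1)^2\ge2\Delta$ and $m-1\ge m/2$. This gives

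$$\Pr[Hu=0]\le(2\Delta t)^{-m/8}.$$

The number of such vectors with $\|u\|_1\le2kr$ is at most

$$\binom rt2^t\binom{2kr}t\le(30k\rho^2)^t,\qquad\text{where }\rho=r/t\ge1.$$

From $\log\rho\le2\sqrt\rho$ we obtain

$$t\log(60k\rho^2)\le\frac{11r\log k}{\sqrt\rho}\qquad\text{and}\qquad\log(2\Delta r)\le3\sqrt\rho\,\log(2\Delta t).$$

Since $r\ge m$, the second inequality yields

$$\frac m8\log(2\Delta t)\ge\frac{m\log(m\Delta)}{24\sqrt\rho}\ge\frac{12r\log k}{\sqrt\rho}.$$

Hence the vectors with $t$ nonzeros contribute at most $2^{-t}$ to the union bound. The sum over $t=1,\dots,r$ is less than 1. $\square$

### 6.1 Support Size

**Theorem 6.1** *For all integers $m\ge2$ and $\Delta\ge1$ and all $\varepsilon\le1/4$, there is a bounded QIP with $m$ equations and entries in $\{0,\dots,\Delta\}$ in which every $\varepsilon$-optimal solution has $\Omega(\sigma(m,\Delta,\varepsilon))$ nonzeros. There is also a packing instance with $m$ rows that requires $\Omega(m/\varepsilon)$ nonzeros.*

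**Proof:** Put $k=\lfloor1/(2\varepsilon)\rfloor$ and take $H$ from Lemma 6.1. Form $G$ by repeating each column $k$ times, and put $\beta=kH\mathbf1$. The constraints say exactly that each of $r$ groups of $k$ variables sums to $k$.

The objective $f(x)=-\sum_j(x_j-1)^2$ has maximum 0 and range at most $rk^2$. An $\varepsilon$-optimal point therefore has at most $\varepsilon rk^2\le rk/2$ zeros. It has at least $rk/2=\Omega(\sigma(m,\Delta,\varepsilon))$ nonzeros.

For the packing instance, use $r=m$ groups and require each sum to be at most $k$. The same calculation applies. $\square$

### 6.2 Running Time

We use the Gap Exponential Time Hypothesis [11, 25] in the bounded-occurrence form that follows from the linear-size reduction of [28].

**Gap-ETH.** There are constants $\eta,\delta\in(0,1)$ and $\nu$ for which the following task cannot be solved in time $O(2^{\delta N})$. The input is a 3-CNF formula with $N$ clauses in which each variable occurs at most $\nu$ times. The task is to distinguish satisfiable formulas from those in which every assignment violates more than $\eta N$ clauses.

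**Theorem 6.2** *Assume Gap-ETH. There are constants $\alpha,\varepsilon_0>0$ such that, for every fixed $\varepsilon\le\varepsilon_0$, no algorithm finds $\varepsilon$-optimal solutions of bounded QIPs*

1. *in time $O(L^{\alpha\sigma(m,\Delta,\varepsilon)})$, for any fixed number $m\ge2$ of equations and any fixed bound $\Delta\ge1$;*
2. *in time $O(L^{\alpha m/\varepsilon})$, for any fixed number $m\ge1$ of packing constraints with 0–1 coefficients;*
3. *in time $\bar L^{o(\log\bar L)}$, for two equations, where $\bar L$ is the unary input length.*

**Proof:** Let $r,k\ge1$, put $p=rk$, and consider a formula with $N\ge p$ clauses. Divide the clauses into $p$ nonempty blocks of size at most $\lceil N/p\rceil$. Divide the blocks into $r$ groups of $k$ blocks. For each block, introduce one nonnegative integer variable for every way of selecting one literal from each of its clauses. The constraints, specified below, will force the variables of each group to sum to $k$, or to at most $k$ in the packing case.

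For a clause $C$, let $v_C$ be the sum of the variables of its block. Let $v_{C,\ell}$ be the sum of those that select the literal $\ell$ in $C$. We maximize $-E$, where

$$E=\sum_C(v_C-1)^2+\sum v_{C,\ell}\,v_{C',\bar\ell}$$

and the second sum runs over unordered pairs of complementary occurrences.

If the formula is satisfiable, selecting true literals gives a feasible point with $E=0$. Conversely, take any feasible point. In each clause with $v_C\ge1$, pick a literal with $v_{C,\ell}\ge1$. Discard the clauses with $v_C=0$, and one clause from each pair with complementary picks. At most $E$ clauses are discarded, and the remaining ones can be satisfied simultaneously. Thus $E>\eta N$ at every feasible point of a negative instance.

Since $v_C\le k$ and $\sum_Cv_C\le p\lceil N/p\rceil\le2N$, we have

$$0\le E\le N+2kN+2\nu kN\le(2\nu+3)kN.$$

Put $\varepsilon_1=\eta/(2\nu+3)$. If $k\le\varepsilon_1/\varepsilon$, an $\varepsilon$-optimal point of a satisfiable instance has $E\le\eta N$. Such a point therefore distinguishes the two cases. The program has at most $p\,3^{\lceil N/p\rceil}$ variables, and its objective coefficients are polynomially bounded in $N$.

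For part 1, take $k=\lfloor\varepsilon_1/\varepsilon\rfloor$. Impose the equations of Lemma 6.1 on the vector of group sums, so that $p=\Omega(\sigma(m,\Delta,\varepsilon))$. For fixed parameters, $H$ is a constant matrix. The instance has length and construction time $2^{O(N/p)}N^{O(1)}$. The proposed algorithm would decide the gap problem in time

$$2^{O((1+\alpha\sigma)N/p)}\operatorname{poly}(N),$$

where the constant in the exponent does not depend on $m$, $\Delta$ or $\varepsilon$. This contradicts Gap-ETH when $\alpha$ and $\varepsilon_0$ are small enough.

For part 2, use the same $k$, take $r=m$, and bound each group sum by $k$. Then $p=\Omega(m/\varepsilon)$, and the same estimate applies.

For part 3, take $k=1$ and $r=\lceil\sqrt N\rceil$. Impose on the group sums $z_0,\dots,z_{r-1}$ the equations

$$\sum_iz_i=r,\qquad\sum_i2^iz_i=2^r-1.$$

Replacing two copies of $2^i$ by one copy of $2^{i+1}$ lowers the number of terms, and the binary expansion of $2^r-1$ has $r$ terms. Hence $z=\mathbf1$ is the only solution. The unary length of the instance is $2^{O(\sqrt N)}$, so the proposed algorithm would run in time $2^{o(N)}$. $\square$

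A QIP with $m$ equations is an instance of $(P1)$ with $2m$ first-stage rows and the trivial second stage $y\le0$. Under Gap-ETH, the exponents in Theorem 5.2 and Corollary 5.2 therefore have the optimal order for at least five rows and $\varepsilon\le\varepsilon_0$. The same holds for Theorem 5.1 when $m\ge2$ and $\varepsilon\le\min\{\varepsilon_0,1/m\}$, since then $\sigma(m,1,\varepsilon)\le2m/\varepsilon$.

## 7 Concluding Remarks

For a bounded QIP with $m\ge2$ equations, the worst-case number of columns needed by an $\varepsilon$-optimal solution is $\Theta(\sigma(m,\Delta,\varepsilon))$. Under Gap-ETH and for small $\varepsilon$, the same quantity is the best possible exponent for finding such a solution. These results support the premise of [26] without any condition on the quadratic terms. With a fixed number of rows and nonnegative or bounded matrices, the two-stage problem can be approximated in time polynomial in the numbers of columns and scenarios and in the bit length of the data.

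Our constants are large and have not been optimized, so the algorithms are complexity results and are not proposed for computation. Upper bounds on variables must be counted as rows. Free 0–1 bounds would allow the maximum cut problem, which has no approximation scheme unless P = NP.

Two questions remain open. For packing constraints, the upper and lower bounds differ by the factor $1+\log m/\log(1/\varepsilon)$. For objectives of higher degree, curvature varies from point to point, so Lemma 3.1 no longer transfers information from one part of the feasible set to another. We do not know whether the bound of Theorem 3.1 holds for such objectives.
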